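# EXACT MINIMAX LOSS RATIOS FOR KULLBACK-LEIBLER MODEL AVERAGING WITH UNKNOWN BOUNDED VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how closely model averaging can approach the best weights under Kullback-Leibler (inverse-variance weighted) loss when the error variances are arbitrary in a known interval $[c_1,c_2]$. The candidates are linear estimators with small leverages. We assume bounded error moments and pointwise biases, the usual growth condition on the risks, and a sufficiently accurate pilot estimator of the mean. If the standardized errors share their first $q\ge2$ moments with the normal law, the asymptotic minimax ratio to the oracle loss is exactly $\coth^2(r\theta)$, where $r=\lceil q/2\rceil$ and $\cosh\theta=(c_2+c_1)/(c_2-c_1)$. For model selection it is $\coth^2(r\theta/2)$. Thus no finite number of normal moments guarantees asymptotic optimality. Both constants are attained by a quadratic criterion built from a Chebyshev polynomial. Under the same assumptions, we also find how much non-normality asymptotic optimality can tolerate. With $\xi_n$ the oracle risk, it is attainable when the errors are within $o\{(\xi_n/n)^{1/2}\}$ of normal in total variation, and it cannot be guaranteed at any fixed multiple of $(\xi_n/n)^{1/2}$.

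*Key words and phrases:* Chebyshev polynomial, heteroscedasticity, Kantorovich inequality, Kullback-Leibler distance, minimax lower bound, model averaging.

## 1. Introduction

A weight choice method is called asymptotically optimal if its loss, divided by the smallest loss over all weights, tends to one. For squared error loss, Hansen (2007) and Wan, Zhang and Zou (2010) established this property for Mallows model averaging, following the work of Li (1987) on model selection. Heteroscedasticity of unknown form is no obstacle for that loss; see Andrews (1991), the jackknife method of Hansen and Racine (2012), and the robust $C_p$ method of Liu and Okui (2013). More recent work gives sharper risk bounds and minimax rates, again for squared error (Peng, Li and Yang (2023), Peng (2026)).

The Kullback-Leibler (KL) distance leads to a different loss, in which each squared error is divided by the variance of its observation. Zhang, Zou and Carroll (2015), hereafter ZZC, proved asymptotic optimality for this loss. Their Theorem 4 does not need normality, but it needs a uniformly accurate estimator of all $n$ variances. For variances of unknown structure they proposed a two-stage method, mKLMA$_2$, which they studied numerically. They also left open the design of criteria for non-normal errors. Related methods rely on estimating the variances as well. Liu, Okui and Yoshimura (2016) averaged feasible generalized least squares estimators, and Gendre (2008) obtained KL oracle inequalities from two independent copies of a normal vector.

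We ask what remains of the theorem of ZZC when the variances are bounded but otherwise arbitrary. Asymptotic optimality is then impossible in general, and we find the exact constant that replaces one. Under the assumptions in the Appendix, which include small leverages and an accurate pilot fit, it depends only on the variance ratio $\kappa=c_2/c_1$ and on the number of moments the errors share with the normal law. With no information on shape it is the Kantorovich constant $K(\kappa)=(1+\kappa)^2/(4\kappa)$. For symmetric errors it is $K\{K(\kappa)\}$. Each further pair of normal moments reduces it again, but never to one. For $\kappa=9$ the successive values are $2.78$, $1.28$ and $1.06$. Two candidate models suffice for the lower bounds, while the upper bounds allow a growing number of linear estimators.

The closest impossibility result that we know is due to Kotekal and Kundu (2023). They showed that an arbitrary variance profile can be tested for homoscedasticity under normal errors, but not when the error law is unknown. We measure the cost of this confounding of variance and shape for weight choice. Our obstruction differs from that of Xu and Zhang (2024), where optimality fails in the presence of a true model of fixed dimension. In our examples the oracle risk diverges.

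Several ingredients are classical. The Kantorovich constant bounds the inefficiency of wrongly weighted least squares (Tukey (1948), Bloomfield and Watson (1975)). Our polynomial is the one used in Chebyshev iteration for linear systems (Golub and Varga (1961)). The pairing of polynomial approximation with moment-matching priors comes from functional estimation (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Wu and Yang (2019)). Versions of $C_p$ based on a score function appear in Ronchetti and Staudte (1994).

Section 2 introduces the criterion and states matching upper and lower bounds. Section 3 treats nearly normal errors. Section 4 constructs the least favorable examples, and Section 5 concludes. The assumptions are collected in the Appendix, and all proofs are in the Supplementary Material that follows it.

## 2. Weight Choice Criterion without Variance Estimation

Let
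$$y=\mu+e, \tag{2.1}$$
where $e_1,\ldots,e_n$ are independent with mean zero and unknown variances $v_i\in[c_1,c_2]$. The constants $0<c_1<c_2$ are fixed, and $\Omega=\mathrm{diag}(v_1,\ldots,v_n)$. The mean, the error laws and the candidates may change with $n$. We say that the errors have *$q$ normal moments* if
$$E(e_i^k)=v_i^{k/2}E(Z^k),\qquad k=1,\ldots,q,\quad i=1,\ldots,n,$$
where $Z$ is standard normal. The case $q=2$ is no restriction, and symmetric errors have three normal moments.

The candidates are $P_{(s)}y$, $s=1,\ldots,S$, with nonrandom matrices $P_{(s)}$. Let $\mathcal W$ be the unit simplex in $\mathbb R^S$, with vertices $w_s^0$. Put $P(w)=\sum_sw_sP_{(s)}$ and $\widehat\mu(w)=P(w)y$. The loss in Theorem 4 of ZZC is
$$L_n(w)=\{\widehat\mu(w)-\mu\}^{\mathrm T}\Omega^{-1}\{\widehat\mu(w)-\mu\},$$
twice the KL distance between the normal laws with covariance $\Omega$ and means $\mu$ and $\widehat\mu(w)$. Write $R_n(w)=E\{L_n(w)\}$ and $\xi_n=\inf_{w\in\mathcal W}R_n(w)$.

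An *averaging rule* is any measurable function of $y$ with values in $\mathcal W$. It may depend on the candidates and on $c_1,c_2,q$. A *selection rule* takes its values among the vertices. We assess the two kinds of rule by
$$\rho_n(\widehat w)=\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)},\qquad \rho_n^0(\widehat w)=\frac{L_n(\widehat w)}{\min_sL_n(w_s^0)},$$
respectively.

Let $\widetilde\mu$ be a pilot estimator, such as the least squares fit on all regressors. Put $\widetilde e=y-\widetilde\mu$ and $d(w)=\widehat\mu(w)-\widetilde\mu$. For a smooth function $\psi$, define
$$\mathcal F_\psi(w)=\sum_{i=1}^n\left\{\psi'(\widetilde e_i)d_i^2(w)-2\psi(\widetilde e_i)d_i(w)+2P_{ii}(w)\,\widetilde e_i\psi(\widetilde e_i)\right\}. \tag{2.2}$$
This is quadratic in $w$. If $E\psi(e_i)=0$, it estimates $\sum_iE\{\psi'(e_i)\}\{\widehat\mu_i(w)-\mu_i\}^2$ up to a term free of $w$. We therefore want $E\psi'(e_i)$ to be close to $1/v_i$ in relative terms, whatever $v_i$ may be.

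Let $T_r$ be the Chebyshev polynomial of the first kind, and set
$$\cosh\theta=\frac{c_2+c_1}{c_2-c_1}\quad(\theta>0),\qquad \delta_r=\frac1{\cosh(r\theta)},\qquad \ell(v)=\frac{c_1+c_2-2v}{c_2-c_1}.$$
Since $T_r\{\ell(0)\}=1/\delta_r$, the function
$$p_r(v)=\frac{1-\delta_rT_r\{\ell(v)\}}{v}=\sum_{j=0}^{r-1}\gamma_jv^j \tag{2.3}$$
is a polynomial. Define
$$\psi_r(x)=\sum_{j=0}^{r-1}\frac{\gamma_j\,x^{2j+1}}{1\cdot3\cdots(2j+1)}.$$
Let $\widehat w_r$ and $\widehat w_r^0$ minimize $\mathcal F_{\psi_r}$ over $\mathcal W$ and over its vertices, respectively.

**Theorem 1.** *Let $q\ge2$ and $r=\lceil q/2\rceil$. If Assumptions (C.1)–(C.5) in the Appendix hold and the errors have $q$ normal moments, then*
$$\rho_n(\widehat w_r)\le\coth^2(r\theta)+o_p(1),\qquad \rho_n^0(\widehat w_r^0)\le\coth^2(r\theta/2)+o_p(1).$$
*For $r=1$, Assumption (C.5) is not needed.*

Neither constant can be improved. Fix a sequence of candidates and a class of sequences of processes (2.1). We call a number $\gamma$ *unavoidable for averaging* if, for every averaging rule and every $\eta>0$, some sequence in the class satisfies
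$$\liminf_{n\to\infty}\Pr\{\rho_n(\widehat w)\ge\gamma-\eta\}\ge\frac12.$$
The definition for selection uses selection rules and $\rho_n^0$. In the lower bounds, $n$ runs through the sample sizes specified in Section 4, and the pilot is the least squares fit on all regressors.

**Theorem 2.** *In each of the following settings, $\coth^2(r\theta)$ is unavoidable for averaging and $\coth^2(r\theta/2)$ is unavoidable for selection.*

*(i) The errors have $q\ge2$ normal moments, $r=\lceil q/2\rceil$, and (C.1)–(C.5) hold. The candidates are the two one-regressor least squares fits of Example 1.*

*(ii) The errors are symmetric, $r=2$, and (C.1)–(C.5) hold. The candidates are the two nested least squares fits of Example 2. The bound holds even if the rule knows $\mu$.*

*(iii) The errors are exactly normal, $r=1$, and only (C.1)–(C.4) are required. The candidates are the two least squares fits of Example 3.*

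Thus the constants in Theorem 1 are the smallest that any rule can guarantee under its assumptions. By part (iii), without Assumption (C.5) on the pilot, even exact normality gives no improvement on the case $q=2$. Table 1 lists some values.

Table 1. Asymptotic minimax loss ratios.

| $\kappa$ | Averaging, $q=2$ | $q=3,4$ | $q=5,6$ | Selection, $q=2$ | $q=3,4$ | $q=5,6$ |
|---|---|---|---|---|---|---|
| 4 | 1.56 | 1.05 | 1.01 | 4 | 1.56 | 1.16 |
| 9 | 2.78 | 1.28 | 1.06 | 9 | 2.78 | 1.65 |
| 100 | 25.50 | 6.89 | 3.45 | 100 | 25.50 | 11.71 |

**Remark 1.** All three examples satisfy Assumptions (A.2), (A.3), (B.1) and (B.2) of ZZC. Their conditions on the variance estimator therefore cannot simply be removed, whatever criterion is used. In particular, mKLMA$_2$ is not asymptotically optimal under the remaining conditions.

**Remark 2.** We have $\coth^2(\theta/2)=\kappa$ and $K(\coth^2x)=\coth^2(2x)$. Hence the ratio for averaging is always the Kantorovich constant of the ratio for selection. Passing from selection to averaging has the same effect as doubling $r$, even though averaging is compared with a stronger oracle.

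**Remark 3.** The function $\psi_1$ is linear, and (2.2) is then the criterion of Liu and Okui (2013), apart from a degrees of freedom correction. The function $\psi_2$ is proportional to $(c_1+c_2)x-x^3/3$. The nonlinear terms are useful: Section S5 gives a problem with normal errors, satisfying (C.1)–(C.5), in which every rule that is asymptotically optimal for squared error has $\rho_n\to K(\kappa)$ in probability.

## 3. The Criterion under a Nearly Normal Error Setting

The constants of Section 2 tend to one as $q$ grows. We now ask how close to normal the errors must be for the value one to be attained. For the upper bound, the reference law need be neither normal nor known.

Let $f$ be a fixed density that is even, absolutely continuous and nonincreasing on $(0,\infty)$, with
$$\Lambda=\int\left|\frac{f'(z)}z\right|dz<\infty .$$
The standard normal density has $\Lambda=1$. Let $\Delta_n$ be the largest total variation distance between the law of $e_i/\sqrt{v_i}$ and $f$. Let $\widehat w_\infty$ minimize (2.2) over $\mathcal W$ with
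$$\psi(x)=\frac{x}{x^2+\tau_n^2}. \tag{3.1}$$
This choice does not involve $f$, $c_1$ or $c_2$. Below, $\epsilon_n\to0$ is the rate at which the assumptions hold, as defined in the Appendix.

**Theorem 3.** *Suppose that (C.1)–(C.5) hold and $\Delta_n=o\{(\xi_n/n)^{1/2}\}$. If $\tau_n\downarrow0$ so slowly that $\epsilon_n+\Delta_n(n/\xi_n)^{1/2}=o(\tau_n^3)$, then $\rho_n(\widehat w_\infty)=1+o_p(1)$.*

For instance, $\tau_n=1/\log n$ works whenever $\epsilon_n$ and $\Delta_n(n/\xi_n)^{1/2}$ decay like a power of $n$. The condition on $\Delta_n$ is sharp.

**Theorem 4.** *Let $f$ be standard normal and $a>0$. Let $\beta_n>0$ satisfy $\beta_n\to0$ and $n\beta_n^2\to\infty$, and take the candidates of Example 1. Over processes satisfying (C.1)–(C.5), $\xi_n\asymp n\beta_n^2$ and $\Delta_n\le a(\xi_n/n)^{1/2}$, the number*
$$\left[1-\delta_1^2\min\{1,a^2/(2\kappa)\}\right]^{-1}>1$$
*is unavoidable for averaging.*

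The threshold $(\xi_n/n)^{1/2}$ thus applies at every order of the oracle risk with $\xi_n\to\infty$ and $\xi_n=o(n)$. The better the candidates, the less non-normality can be tolerated. Indeed, the proof of Theorem 2(i) shows that the full constant $\coth^2(r\theta)$ is already forced by errors within $O(n^{-1/2}\log n)$ of normal.

## 4. Least Favorable Examples

Each example has two candidates and two priors on the process (2.1), indexed by $\sigma=\pm1$. The priors give exactly the same marginal law of $y$, but their best weights lie on opposite sides of $(1/2,1/2)$. Write $\phi_v$ for the Normal$(0,v)$ density.

### 4.1. Non-normal error setting

**Example 1** (any number of normal moments). Define variances $c_1=\nu_0<\cdots<\nu_r=c_2$ by $\ell(\nu_j)=\cos(j\pi/r)$. Give them probabilities $\pi_0=\pi_r=1/(2r)$ and $\pi_j=1/r$ otherwise. Let $\beta=\beta_n\to0$ be positive with $n\beta^2\to\infty$. Fix $\lambda\in(0,1]$ and put $\alpha=\lambda\beta$. Define
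$$\chi(\varepsilon)=\frac12\sum_{j=0}^r(-1)^j\pi_j\{\phi_{\nu_j}(\varepsilon-\alpha)-\phi_{\nu_j}(\varepsilon+\alpha)\},$$
$$f_j=\phi_{\nu_j}\quad(j<r),\qquad f_r(\varepsilon)=\phi_{c_2}(\varepsilon)-\pi_r^{-1}\chi\{\varepsilon+(-1)^r\alpha\}. \tag{4.1}$$
Section S4 shows that, for large $n$, $f_r$ is a density with the same first $2r$ moments as $\phi_{c_2}$.

Let $n$ be divisible by four, and take $x,z\in\{-1,1\}^n$ such that $\mathbf 1,x,z$ are mutually orthogonal. The candidates regress $y$ on $X_{(1)}=\mathbf 1+\beta x$ and on $X_{(2)}=\mathbf 1-\beta x$. Draw independent labels $J_i$ with law $(\pi_j)$. Given the labels, draw independent $\varepsilon_i$ with densities $f_{J_i}$, and set
$$\mu=\mathbf 1+\beta U,\qquad U_i=\sigma\lambda x_i(-1)^{J_i}+(1-\lambda^2)^{1/2}z_i,\qquad e_i=\sigma x_i\varepsilon_i .$$
Here $U$ is a small omitted variable that is associated with the variances. The slight change to the widest normal component in (4.1) hides the sign of this association.

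**Example 2** (nested models with a known mean). Let $n=2k^2$ with $k$ even, and put $\bar c=(c_1+c_2)/2$. Split the observations into halves $I_1$ and $I_2$. Divide $I_1$ into two equal cells, with means $\beta$ and $-\beta$, where $\beta^2=\bar c/k$. Divide $I_2$ into $k$ cells of size $k$, all with mean zero. The first candidate fits a common mean, and the second fits the $k+2$ cell means.

In one half, each $v_i$ is independently $c_1$ or $c_2$ with equal probabilities, and the errors are normal. In the other half, $v_i=\bar c$ and the errors have density $(\phi_{c_1}+\phi_{c_2})/2$. The normal half is $I_2$ if $\sigma=1$, and $I_1$ if $\sigma=-1$.

### 4.2. Normal error setting

**Example 3** (no uniformly consistent pilot). Let $n$ be even, and let candidate $s$ regress $y$ on the indicator of the half $I_s$, $s=1,2$. Fix $M\ge4$. Let $W_i$ be independent standard Brownian motions. Let $D_i$ be the smaller of $c_2-c_1$ and the first time at which $|W_i|=\sqrt M$.

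In one half put $(\mu_i,v_i)=(M+W_i(D_i),\,c_2-D_i)$. This half is $I_1$ if $\sigma=1$, and $I_2$ if $\sigma=-1$. In the other half put $(\mu_i,v_i)=(M,c_2)$. Given these parameters, the errors are independent and normal.

## 5. Concluding Remarks

For squared error loss, asymptotic optimality requires neither a variance model nor normality. For KL loss with arbitrary bounded variances, the attainable ratio depends on what is known about the shape of the errors. We have found this dependence exactly for moment information, and we have located the threshold for approximate normality.

The results are asymptotic and hold the variance bounds fixed. In finite samples the criterion (2.2) need not be convex, and a data-driven choice of $r$ or $\tau_n$ remains to be studied. The minimax ratios refer to all candidate lists that meet our assumptions. If only nested lists are allowed, we have proved sharpness for symmetric errors, and hence for $q=3$, but not for other values of $q$.

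## Appendix: Assumptions

Let $\lambda_{\max}$ denote the largest singular value and $\|\cdot\|_F$ the Frobenius norm. Put $\widetilde u=\widetilde\mu-\mu$. Let $h_n$ be the smallest number such that, for all $w\in\mathcal W$,
$$\max_i|P_{ii}(w)|\le h_n,\qquad \sum_iP_{ii}^2(w)\le h_n\|P(w)\|_F^2 .$$

**Assumption C.1.** $c_1\le v_i\le c_2$ for all $i$, and $\max_iE|e_i|^k=O(1)$ for each fixed $k$.

**Assumption C.2.** $\max_s\lambda_{\max}(P_{(s)})=O(1)$ and $\max_s\|P_{(s)}\mu-\mu\|_\infty=O(1)$.

**Assumption C.3.** For some fixed integer $G\ge1$, $\;b_n:=\{S\xi_n^{-2G}\sum_sR_n^G(w_s^0)\}^{1/(2G)}=o(1)$.

**Assumption C.4.** $h_n=o(1)$ and $h_n\|\widetilde u\|^2=o_p(\xi_n)$.

**Assumption C.5.** $\|\widetilde u\|_\infty=o_p(1)$ and $\sum_i\widetilde u_i^4=o_p(\xi_n)$.

Assumption (C.3) is the risk condition in (B.1) of ZZC. Assumptions (C.1) and (C.2) contain their variance and norm bounds, and add bounds on all moments and on the pointwise biases. Assumptions (C.4) and (C.5) take the place of their conditions on the variance estimator. The pilot may depend on $y$ in any way.

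Under these assumptions there is a deterministic sequence $\epsilon_n\to0$ such that
$$b_n+h_n^{1/2}+\|\widetilde u\|_\infty+\xi_n^{-1/2}\Big(h_n\|\widetilde u\|^2+\sum_i\widetilde u_i^4\Big)^{1/2}=O_p(\epsilon_n).$$
When (C.5) is not assumed, its two quantities are omitted from this definition.

For least squares candidates, let $H$ be the projection on all regressors, with rank $m$ and largest diagonal entry $\bar h$. Take $\widetilde\mu=Hy$. Under (C.1), Assumptions (C.4) and (C.5) then follow from
$$\bar h=O(n^{-c})\text{ for some }c>0,\qquad \bar hm=o(\xi_n),\qquad \|H\mu-\mu\|_\infty=o(1). \tag{LS}$$
This is verified in Section S3.

## Supplementary Material: Proofs

Throughout, $C$ is a constant independent of $n$ and $w$. Write $|\zeta|_p=(E|\zeta|^p)^{1/p}$ and $\zeta^\circ=\zeta-E\zeta$. Put
$$u(w)=\widehat\mu(w)-\mu=b(w)+P(w)e,\qquad b(w)=P(w)\mu-\mu .$$
By (C.1), uniformly in $w$,
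$$R_n(w)\asymp\|b(w)\|^2+\|P(w)\|_F^2 . \tag{S.1}$$
In particular, $\xi_n=O(n)$ under (C.2).

### S1. Uniform approximation of the criterion

**Lemma 1.** *Fix $p\ge2$ and $d\ge1$. For $l\le d$, let $\zeta_i^{(l)}$ be a mean zero function of $e_i$. Then, with sums over distinct indices,*
$$\Big|\sum c_{i_1\cdots i_d}\prod_l\zeta^{(l)}_{i_l}\Big|_p^2\le C_{p,d}\sum c_{i_1\cdots i_d}^2\prod_l|\zeta^{(l)}_{i_l}|_p^2 .$$

*Proof.* For martingale differences $Y_j$, the inequality of Burkholder (1973) states that $|\sum Y_j|_p\le C_p|(\sum Y_j^2)^{1/2}|_p$. With Minkowski's inequality it gives $|\sum Y_j|_p^2\le C_p^2\sum|Y_j|_p^2$. Split the sum according to the $d!$ orderings of the indices, and group each part by its largest index $j$. The groups are martingale differences. Each is some $\zeta_j^{(l)}$ times an independent sum of the same form with $d-1$ indices. Induction on $d$ completes the proof. □

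**Lemma 2.** *Assume (C.1)–(C.4). Let $g_i$ be a function of $e_i$, possibly depending on $n$, with $|g_i|\le C(1+|e_i|)^k$ for a fixed $k$. Then, uniformly in $w\in\mathcal W$:*

*(a) $\sum_ig_iu_i^2(w)=\sum_iE(g_i)E\{u_i^2(w)\}+O_p(\epsilon_n)R_n(w)$;*

*(b) $\sum_ig_i^\circ\{u_i(w)-P_{ii}(w)e_i\}=O_p(\epsilon_n)R_n(w)$;*

*(c) $\sum_i|g_i|P_{ii}^2(w)=O_p(h_n)R_n(w)$.*

*Proof.* Let $p=2G$, and for a pair $s,s'$ put $\bar R=R_n(w_s^0)+R_n(w_{s'}^0)$. If variables $Y_{ss'}$ satisfy $|Y_{ss'}|_p^2\le C\bar R$, then $E\max_{s,s'}|Y_{ss'}|^{2G}\le CS\sum_sR_n^G(w_s^0)$. Hence
$$\sup_{w\in\mathcal W}\Big|\sum_{s,s'}w_sw_{s'}Y_{ss'}\Big|=O_p(\epsilon_n\xi_n). \tag{S.2}$$

For (a), let $A$ and $B$ be $P_{(s)}$ and $P_{(s')}$ with their diagonals set to zero. Their spectral norms are bounded, and their squared Frobenius norms are at most $C\bar R$. Let $\alpha_i=b_i(w_s^0)+P_{(s),ii}e_i$, and define $\alpha_i'$ likewise from $s'$. For each fixed $p'$, we have $|\alpha_i|_{p'}\le C$ and $\sum_i|\alpha_i|_{p'}^2\le C\bar R$, and the same holds for $\alpha_i'$. Now
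$$\begin{aligned}\sum_ig_iu_i(w_s^0)u_i(w_{s'}^0)={}&\sum_ig_i\alpha_i\alpha_i'+\sum_{i\ne j}g_i(\alpha_iB_{ij}+\alpha_i'A_{ij})e_j\\&+\sum_{i\ne j}A_{ij}B_{ij}g_ie_j^2+\sum_{i,j,l\text{ distinct}}A_{ij}B_{il}g_ie_je_l .\end{aligned}$$
We use Lemma 1 to show that each of the four sums, after centering, has squared $L^p$ norm at most $C\bar R$.

1. For the first sum, Hölder's inequality gives the bound $C\sum_i|\alpha_i|_{3p}^2$.

2. The part of the second sum involving $B$ equals $\sum_{i\ne j}B_{ij}(g_i\alpha_i)^\circ e_j+\bar\alpha^{\mathrm T}Be$, where $\bar\alpha_i=E(g_i\alpha_i)$. The bounds for these terms are $C\|B\|_F^2$ and $C\|\bar\alpha\|^2$, both at most $C\bar R$. The part involving $A$ is treated in the same way.

3. In the third sum, put $N_{ij}=|A_{ij}B_{ij}|$ and write $(g_ie_j^2)^\circ=g_i^\circ(e_j^2)^\circ+v_jg_i^\circ+E(g_i)(e_j^2)^\circ$. The resulting bounds are multiples of $\sum N_{ij}^2$, $\sum_i(\sum_jN_{ij})^2$ and $\sum_j(\sum_iN_{ij})^2$. The row and column sums of $N$ are bounded, by the Cauchy-Schwarz inequality. So each bound is at most $C\sum N_{ij}\le C\|A\|_F\|B\|_F$.

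4. In the fourth sum, the part with $g_i^\circ$ has the bound $C\sum_i(\sum_jA_{ij}^2)(\sum_lB_{il}^2)\le C\|A\|_F^2$. The remaining part is $\sum_{j\ne l}(A^{\mathrm T}\Gamma B)_{jl}e_je_l$ with $\Gamma=\mathrm{diag}(Eg_i)$. Its bound is $C\|A^{\mathrm T}\Gamma B\|_F^2\le C\|A\|_F^2$.

By (S.2), $\sum_ig_iu_i^2(w)$ is uniformly within $O_p(\epsilon_n\xi_n)$ of its mean. Furthermore,
$$\mathrm{Cov}\{g_i,u_i^2(w)\}=2b_i(w)P_{ii}(w)\mathrm{Cov}(g_i,e_i)+P_{ii}^2(w)\mathrm{Cov}(g_i,e_i^2).$$
By (S.1) and the definition of $h_n$, these covariances sum to $O(h_n^{1/2})R_n(w)$. This proves (a).

The expression in (b) is linear in $w$. At $w_s^0$ it equals $\sum_ib_i(w_s^0)g_i^\circ+\sum_{i\ne j}A_{ij}g_i^\circ e_j$, so Lemma 1 and (S.2) apply.

The expression in (c) has mean $O(h_n)R_n(w)$. By Lemma 1, the centered version of $\sum_i|g_i|P_{(s),ii}P_{(s'),ii}$ has squared $L^p$ norm at most $Ch_n^2\bar R$. Applying (S.2) proves (c). □

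Taking $g_i=1/v_i$ in (a) gives
$$\sup_{w\in\mathcal W}|L_n(w)/R_n(w)-1|=o_p(1). \tag{S.3}$$

**Lemma 3.** *Assume (C.1)–(C.5). Let $\psi$, which may depend on $n$, be twice continuously differentiable with $|\psi(x)|+|\psi'(x)|+|\psi''(x)|\le K_n(1+|x|)^k$. Put $a_i=E\psi'(e_i)$ and $\bar\psi_i=E\psi(e_i)$. There is a variable $\mathcal F_0$, free of $w$, such that*
$$\sup_{w\in\mathcal W}\frac{|\mathcal F_\psi(w)-\mathcal F_0-\sum_ia_iu_i^2(w)|}{R_n(w)}=O_p\big(K_n\epsilon_n+\xi_n^{-1/2}\|\bar\psi\|\big). \tag{S.4}$$
*If $\psi(x)$ is a multiple of $x$, Assumption (C.5) is not needed.*

*Proof.* We suppress the argument $w$. Since $d=u-\widetilde u$, the criterion equals, up to a term free of $w$,
$$\sum_i\psi'(\widetilde e_i)u_i^2-2\sum_i\{\psi(\widetilde e_i)+\psi'(\widetilde e_i)\widetilde u_i\}u_i+2\sum_iP_{ii}\widetilde e_i\psi(\widetilde e_i). \tag{S.5}$$
Put $M_i=(1+|e_i|)^{k+1}$, and note that $e_i=\widetilde e_i+\widetilde u_i$. With probability tending to one, $\|\widetilde u\|_\infty\le1$. On that event Taylor's theorem gives
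$$\begin{aligned}|\psi'(\widetilde e_i)-\psi'(e_i)|&\le CK_nM_i|\widetilde u_i|,\\ |\psi(\widetilde e_i)+\psi'(\widetilde e_i)\widetilde u_i-\psi(e_i)|&\le CK_nM_i\widetilde u_i^2,\\ |\widetilde e_i\psi(\widetilde e_i)-e_i\psi(e_i)|&\le CK_nM_i|\widetilde u_i| .\end{aligned}$$
Therefore (S.5) differs from
$$\sum_i\psi'(e_i)u_i^2-2\sum_i\psi(e_i)(u_i-P_{ii}e_i) \tag{S.6}$$
by at most $CK_n$ times
$$\|\widetilde u\|_\infty\sum_iM_iu_i^2+\Big(\sum_i\widetilde u_i^4\Big)^{1/2}\Big(\sum_iM_i^2u_i^2\Big)^{1/2}+\|\widetilde u\|\Big(\sum_iM_i^2P_{ii}^2\Big)^{1/2}.$$
This last quantity is uniformly $O_p(\epsilon_n)R_n$, by Lemma 2(a), (c) and $\xi_n\le R_n$.

By Lemma 2(a), (b), expression (S.6) equals
$$\sum_ia_iu_i^2-2\sum_i\bar\psi_i(u_i-P_{ii}e_i)+O_p(K_n\epsilon_n)R_n .$$
The middle term is $\|\bar\psi\|O_p(R_n^{1/2})$, by the Cauchy-Schwarz inequality, (S.3) and Lemma 2(c). This proves (S.4).

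For $\psi(x)=x$, the difference between (S.5) and (S.6) is exactly $2\sum_iP_{ii}(\widetilde u_i^2-2e_i\widetilde u_i)$. Its absolute value is at most $2h_n\|\widetilde u\|^2+4\|\widetilde u\|(\sum_ie_i^2P_{ii}^2)^{1/2}$, which is $O_p(\epsilon_n)R_n$ without (C.5). □

### S2. Proofs of Theorems 1 and 3

The next lemma is a form of the Kantorovich inequality for convex sets.

**Lemma 4.** *Suppose that (S.3) holds, that the left side of (S.4) is $o_p(1)$, and that $\max_i|a_iv_i-1|\le\delta$ for a fixed $\delta<1$ and all large $n$. Then the minimizers of $\mathcal F_\psi$ over $\mathcal W$ and over its vertices satisfy, respectively,*
$$\rho_n\le\frac1{1-\delta^2}+o_p(1),\qquad \rho_n^0\le\frac{1+\delta}{1-\delta}+o_p(1).$$

*Proof.* Let $L^a(w)=\sum_ia_iu_i^2(w)$. Then $(1-\delta)L_n\le L^a\le(1+\delta)L_n$, so $\mathcal F_\psi-\mathcal F_0=\{1+o_p(1)\}L^a$ uniformly. Over either set, a minimizer of $\mathcal F_\psi$ therefore minimizes $L^a$ up to a factor $1+o_p(1)$. The claim for selection follows.

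For averaging, put $D=\mathrm{diag}(a_iv_i)$ and $\mathcal C=\{\Omega^{-1/2}u(w):w\in\mathcal W\}$. Let $x$ minimize $x^{\mathrm T}Dx$ over this compact convex set, and let $z$ minimize $\|z\|^2$. Convexity gives $x^{\mathrm T}D(x'-x)\ge0$ for every $x'\in\mathcal C$. Also $(D-I)^2\preceq\delta^2I$, that is, $D^2+(1-\delta^2)I\preceq2D$. Hence
$$2(1-\delta^2)^{1/2}\|Dx\|\|x\|\le\|Dx\|^2+(1-\delta^2)\|x\|^2\le2x^{\mathrm T}Dx\le2x^{\mathrm T}Dz\le2\|Dx\|\|z\| .$$
Thus $\|x\|^2\le\|z\|^2/(1-\delta^2)$. The point $\widehat x\in\mathcal C$ chosen by the criterion satisfies
$$(\widehat x-x)^{\mathrm T}D(\widehat x-x)\le\widehat x^{\mathrm T}D\widehat x-x^{\mathrm T}Dx=o_p(1)\,x^{\mathrm T}Dx .$$
So $\|\widehat x\|=\{1+o_p(1)\}\|x\|$, and the claim follows. □

*Proof of Theorem 1.* Since $2r-1\le q$, we have $E\psi_r(e_i)=0$ and $E\psi_r'(e_i)=p_r(v_i)$. Since $|T_r|\le1$ on $[-1,1]$, (2.3) gives $|v_ip_r(v_i)-1|\le\delta_r$. Apply Lemmas 3 and 4, and use
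$$\frac1{1-\delta_r^2}=\coth^2(r\theta),\qquad \frac{1+\delta_r}{1-\delta_r}=\coth^2(r\theta/2). \tag{S.7}$$
□

*Proof of Theorem 3.* Write $\psi_{[t]}(x)=x/(x^2+t^2)$. We have $|\psi_{[t]}|\le1/(2t)$, $|\psi_{[t]}'|\le t^{-2}$ and $|\psi_{[t]}''|\le Ct^{-3}$. So Lemma 3 applies to (3.1) with $K_n=C\tau_n^{-3}$. Since $\psi_{[t]}$ is odd and $f$ is even, $|\bar\psi_i|\le\Delta_n/\tau_n$. The right side of (S.4) is therefore $o_p(1)$.

Integration by parts and monotone convergence give
$$\Lambda(t):=\int\psi_{[t]}'(z)f(z)\,dz=\int\frac{z^2}{z^2+t^2}\left|\frac{f'(z)}z\right|dz\to\Lambda>0\qquad(t\downarrow0).$$
By scaling, $a_i=v_i^{-1}\Lambda(\tau_n/\sqrt{v_i})+O(\Delta_n\tau_n^{-2})$. Because $\xi_n=O(n)$, the remainder tends to zero. Hence $\max_i|a_iv_i/\Lambda-1|\to0$. Dividing $\psi$ by $\Lambda$ does not change the minimizer, so Lemma 4 applies with every $\delta>0$. □

### S3. Two preliminaries for the lower bounds

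We first verify the claim about (LS). We have $0\le P_{ii}(w)\le H_{ii}$. Since $P(w)=P(w)H$, the Cauchy-Schwarz inequality gives $P_{ii}^2(w)\le H_{ii}\sum_jP_{ij}^2(w)$. Thus $h_n\le\bar h$. Since $P(w)\mu$ lies in the range of $H$,
$$\|H\mu-\mu\|^2\le\inf_w\|b(w)\|^2\le c_2\xi_n . \tag{S.8}$$
Lemma 1 gives $\sum_iE(He)_i^{2k}\le C_k\sum_iH_{ii}^k\le C_km\bar h^{k-1}$. Taking $k=1$, $k=2$ and $k$ large yields
$$\|He\|^2=O_p(m),\qquad \sum_i(He)_i^4=O_p(m\bar h),\qquad \|He\|_\infty=o_p(1).$$
As $\widetilde u=(H\mu-\mu)+He$, Assumptions (C.4) and (C.5) follow from (LS) and (S.8).

In the rest of the proofs, $S=2$ and $t=w_1-w_2\in[-1,1]$.

**Lemma 5.** *For $\delta\in(0,1)$ and $\eta>0$, there is $\iota>0$ with the following property. Suppose that two priors, indexed by $\sigma=\pm1$, give the same marginal law of $y$ and assign probability tending to one to a set $\Theta_n$ of processes. Suppose that, for constants $N_n>0$, the event*
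$$\sup_{w\in\mathcal W}\left|L_n(w)/N_n-(1+t^2-2\sigma\delta t)\right|\le\iota \tag{S.9}$$
*has probability tending to one under each joint law of parameters and data. Then, for every averaging rule, some sequence from $\Theta_n$ satisfies*
$$\liminf\Pr\{\rho_n\ge(1-\delta^2)^{-1}-\eta\}\ge1/2 .$$
*The same holds for selection rules, with $\rho_n^0$ and $(1+\delta)/(1-\delta)$.*

*Proof.* The law of $\widehat t=\widehat w_1-\widehat w_2$ does not depend on $\sigma$. For each $n$ we can therefore choose $\sigma$ with $\Pr(\sigma\widehat t\le0)\ge1/2$. Suppose that this event and (S.9) both occur. Comparison with $t=\sigma\delta$ gives $\rho_n\ge(1-\iota)/(1-\delta^2+\iota)$. For a selection rule, $\widehat t=-\sigma$, and comparison with $t=\sigma$ gives $\rho_n^0\ge(2+2\delta-\iota)/(2-2\delta+\iota)$. Choose $\iota$ so that these bounds are within $\eta$ of their values at $\iota=0$.

The joint probability that both events occur and that the process lies in $\Theta_n$ is at least $1/2-o(1)$. Some process in $\Theta_n$ has conditional probability at least as large. □

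### S4. Proofs of Theorem 2(i) and Theorem 4

*The nodes.* For $0\le k<r$,
$$\sum_{j=0}^r\pi_j(-1)^jT_k\{\ell(\nu_j)\}=\frac1{2r}\sum_{j=0}^{2r-1}\cos\frac{(k+r)j\pi}r=0 .$$
Hence
$$\sum_j\pi_j(-1)^jQ(\nu_j)=0\quad\text{for every polynomial $Q$ of degree less than $r$.} \tag{S.10}$$
By (2.3), $1/\nu_j=p_r(\nu_j)+\delta_r(-1)^j/\nu_j$. Multiply by $\pi_j(-1)^j$ and sum over $j$. With $\omega=\sum_j\pi_j/\nu_j$, we obtain
$$\sum_j\pi_j(-1)^j/\nu_j=\delta_r\omega . \tag{S.11}$$

*The error laws.* Let $Q$ be a polynomial of degree at most $2r$. Then $Q(\cdot+\alpha)-Q(\cdot-\alpha)$ has degree at most $2r-1$. Its mean under $\phi_v$ is a polynomial in $v$ of degree less than $r$, so $\int Q\chi=0$ by (S.10). The same holds for every translate of $\chi$. Thus $f_r$ has integral one and the same first $2r$ moments as $\phi_{c_2}$.

To prove positivity, write
$$f_r\{\varepsilon-(-1)^r\alpha\}=\frac{\phi_{c_2}(\varepsilon-\alpha)+\phi_{c_2}(\varepsilon+\alpha)}2-\sum_{j<r}\frac{(-1)^j\pi_j}{2\pi_r}\{\phi_{\nu_j}(\varepsilon-\alpha)-\phi_{\nu_j}(\varepsilon+\alpha)\}.$$
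The first term is at least $\exp\{-\alpha^2/(2c_2)\}\phi_{c_2}(\varepsilon)$. For $j<r$ we have $\nu_j<c_2$, and so $\sup_{|b|\le1}|\phi_{\nu_j}'(\varepsilon+b)|\le C\phi_{c_2}(\varepsilon)$ for all $\varepsilon$. The sum is therefore at most $C\alpha\phi_{c_2}(\varepsilon)$ in absolute value. For large $n$, it follows that $f_r$ is a density and that each of its moments is bounded in $n$.

Given the labels, the errors thus satisfy (C.1), with $v_i=\nu_{J_i}$, and have $2r$ normal moments. Moreover, $\int|\chi|\le\alpha\max_j\int|\phi_{\nu_j}'|\le\alpha/\sqrt{c_1}$. Their total variation distance from normality therefore satisfies
$$\Delta_n\le r\lambda\beta/\sqrt{c_1}. \tag{S.12}$$

*The marginal law.* By (4.1), the variable $\alpha(-1)^{J_i}+\varepsilon_i$ has the even density
$$\frac12\sum_j\pi_j\{\phi_{\nu_j}(\cdot-\alpha)+\phi_{\nu_j}(\cdot+\alpha)\}.$$
These variables are independent, and
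$$y_i=1+\beta(1-\lambda^2)^{1/2}z_i+\sigma x_i\{\alpha(-1)^{J_i}+\varepsilon_i\}.$$
So the law of $y$ does not depend on $\sigma$.

*The assumptions.* Here $H$ projects on the span of $\mathbf 1$ and $x$, so $m=2$ and $\bar h=2/n$. By (S.10), $E(-1)^{J_i}=0$. Hence $\|U\|^2/n\to1$, $\mathbf 1^{\mathrm T}U/n\to0$ and $x^{\mathrm T}U/n\to0$ in prior probability. Let $\Theta_n$ consist of the processes in the example with $\|(I-H)U\|^2\ge n/2$. Its prior probability tends to one. On $\Theta_n$, (S.8) gives
$$\xi_n\ge n\beta^2/(2c_2). \tag{S.13}$$
Also $R_n(w_s^0)\le(\|X_{(s)}-\mu\|^2+c_2)/c_1=O(n\beta^2)$. Thus $\xi_n\asymp n\beta^2\to\infty$, and (C.3) holds with $G=1$. The entries of $\mu$ and $P_{(s)}\mu$ are bounded, which gives (C.2). Finally, $\|H\mu-\mu\|_\infty=O(\beta)$, so (LS) holds.

*The loss.* Under the marginal law of $y$, both regression coefficients equal
$$(1+\beta^2)^{-1}+O_p(n^{-1/2})=1+o_p(\beta).$$
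Therefore $u_i(w)/\beta=tx_i-U_i+o_p(1)$, uniformly in $i$ and $w$. Now
$$(tx_i-U_i)^2=1+t^2-2\sigma\lambda t(-1)^{J_i}-2(1-\lambda^2)^{1/2}x_iz_i\{t-\sigma\lambda(-1)^{J_i}\}.$$
Divide by $\nu_{J_i}$ and average over $i$. The law of large numbers, (S.11) and $x^{\mathrm T}z=0$ give, uniformly in $w$,
$$L_n(w)/(n\beta^2\omega)=1+t^2-2\sigma\lambda\delta_rt+o_p(1).$$
So Lemma 5 applies with $\delta=\lambda\delta_r$.

Taking $\lambda=1$ proves Theorem 2(i), by (S.7) and $2r\ge q$. For Theorem 4, take $r=1$ and $\lambda=\min\{1,a/\sqrt{2\kappa}\}$. By (S.12) and (S.13), on $\Theta_n$ we have $\Delta_n\le\lambda\sqrt{2\kappa}\,(\xi_n/n)^{1/2}\le a(\xi_n/n)^{1/2}$. □

### S5. Proofs of Theorem 2(ii) and Remark 3

Under either prior in Example 2, the errors are marginally independent with density $(\phi_{c_1}+\phi_{c_2})/2$. The mean is the same under both priors, and hence so is the law of $y$.

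Every process in the example has symmetric errors and satisfies (C.1) and (C.2). By (S.1),
$$R_n(w)\asymp w_1^2k\bar c+1+w_2^2(k+1)\asymp k,$$
so (C.3) holds. Since $H\mu=\mu$, $\bar h=1/k$ and $m=k+2$, condition (LS) holds too.

Let $\bar e_c$ be the mean error in cell $c$ of $I_2$. Consider the vector equal to $-w_1\mu_i$ on $I_1$ and to $w_2\bar e_c$ on cell $c$. It differs from $u(w)$ by a vector of norm $O_p(1)$, uniformly in $w$. Its weighted squared norm is
$$w_1^2\beta^2\sum_{i\in I_1}v_i^{-1}+w_2^2\sum_{c=1}^k(k\bar e_c^2)\Big(k^{-1}\sum_{i\in c}v_i^{-1}\Big).$$
Let $\omega_s$ be the prior mean of $1/v_i$ on $I_s$. The $k$ terms of the second sum are independent and have bounded second moments. By the Cauchy-Schwarz inequality, each has mean $\bar c\,\omega_2+O(k^{-1/2})$. Hence, uniformly in $w$,
$$\frac{L_n(w)}{k\bar c}=\omega_1w_1^2+\omega_2w_2^2+o_p(1)=\frac{\omega_1+\omega_2}4\Big(1+t^2-2t\,\frac{\omega_2-\omega_1}{\omega_2+\omega_1}\Big)+o_p(1).$$
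The mean precision is $\bar c/(c_1c_2)$ in the normal half and $1/\bar c$ in the other. Their ratio is $K(\kappa)=(1+\delta_2)/(1-\delta_2)$. So $(\omega_2-\omega_1)/(\omega_2+\omega_1)=\sigma\delta_2$, and Lemma 5 proves part (ii). □

For Remark 3, keep this design. Take normal errors with variance $c_1$ on $I_1$ and $c_2$ on $I_2$, and put $\beta^2=c_2/k$. The assumptions hold as before, and the same calculation gives
$$\frac{\|u(w)\|^2}{kc_2}=w_1^2+w_2^2+o_p(1),\qquad \frac{L_n(w)}{kc_2}=\frac{w_1^2}{c_1}+\frac{w_2^2}{c_2}+o_p(1).$$
A rule that is asymptotically optimal for the first loss has $\widehat w\to(1/2,1/2)$ in probability. Its ratio for the second loss tends to $(c_1+c_2)(c_1^{-1}+c_2^{-1})/4=K(\kappa)$. □

### S6. Proof of Theorem 2(iii)

In Example 3, the strong Markov property shows that $W_i(D_i)$ plus a conditionally Normal$(0,c_2-D_i)$ error has the law of $W_i(c_2)$. So the $y_i$ are independent Normal$(M,c_2)$ under both priors.

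Every process in the example has $c_1\le v_i\le c_2$ and $M/2\le\mu_i\le3M/2$. Thus (C.1) and (C.2) hold. Averaging the bias within each half gives $\|b(w)\|^2\ge(n/2)(w_1^2+w_2^2)M^2/4$. Hence $R_n(w)\asymp n$, and (C.3) holds. Since $h_n\le2/n$ and $\|\widetilde u\|^2=O_p(n)$, so does (C.4).

Both regression coefficients tend to $M$ in probability. For $\sigma=1$, the law of large numbers gives, uniformly in $w$,
$$\frac{2L_n(w)}{nM^2}=E\left[\frac{\{w_2+W_1(D_1)/M\}^2}{c_2-D_1}\right]+\frac{w_1^2}{c_2}+o_p(1).$$
We have $|W_1(D_1)|/M\le M^{-1/2}$, and $\Pr(D_1=c_2-c_1)\to1$ as $M\to\infty$. The nonrandom part therefore tends, uniformly in $w$, to
$$\frac{w_2^2}{c_1}+\frac{w_1^2}{c_2}=\frac{c_1^{-1}+c_2^{-1}}4\,(1+t^2-2\delta_1t).$$
The case $\sigma=-1$ is symmetric. Given $\eta$, fix $M$ so large that (S.9) holds with $\delta=\delta_1$ with probability tending to one. Lemma 5 completes the proof. □
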